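# A Short Proof that DNF Formulas Are Interactively Teachable

Claude

*Autonomous unpublished manuscript*

Mathias proved that, in his model of interactive teaching, a deterministic teacher can teach any DNF formula to a deterministic polynomial-time learner that asks only equivalence queries with DNF hypotheses. We give a simpler proof. The learner is a single loop, and the analysis is a single count: every positive counterexample leads to a new term of the target, and every negative counterexample removes a wrong term. If the target has $m$ terms and the learner receives at most $r$ answers per query, then $m(r+2)+1$ queries suffice.

## 1. INTRODUCTION

A counterexample chosen by a helpful teacher can be far more informative than one chosen by an adversary. Mathias [8] studied this in an interactive model where the teacher answers the learner's queries and an adversary mixes in further correct answers. His main result [8, Theorem 6] is that DNF formulas can be taught in this model with equivalence queries alone.

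Mathias recovers each term from two particular instances, the least and the greatest that satisfy it. His learner cannot tell which examples belong together. It therefore stores all positive examples, forms a term from every pair, and keeps a second hypothesis in order to elicit the examples it still lacks. It must also decide when to stop collecting and enter a final phase of deletion.

We observe that no particular instances are needed. The instances satisfying a term form a subcube, and *every* point of a subcube is a corner. So any positive counterexample, even one supplied by the adversary, is already a corner of a missing term. One further equivalence query lets the teacher supply the opposite corner.

This removes the pairing problem. With it go the ordering of the instance space, the stored examples, their cross product, and the two phases. The theorem is obtained in full, and the number of terms created is linear, rather than quadratic, in the number of positive examples received.

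Section 2 reviews earlier work, and Sections 3 and 4 give the definitions and the model. The whole proof is in Section 5 and relies on no outside result. Section 6 concludes.

## 2. PREVIOUS WORK

Equivalence queries are due to Angluin [1]. Jackson and Tomkins [5] considered teachers and learners designed as a pair. Goldman and Mathias [4] guarded against collusion in such a pair by letting an adversary add correctly labeled examples. Mathias [8] made that model interactive.

The closest work to ours is Mathias's own proof, and we know of no other proof of his theorem. We take from it the operation $\mathrm{term}(v,w)$, the idea of specifying a term by two opposite corners, and the use of negative counterexamples to discard wrong terms.

The outer loop of our learner is also borrowed. Angluin's algorithm for monotone DNF [1], which builds on Valiant's [9], turns each positive counterexample into a new target term. Blum and Rudich [2] and Kushilevitz and Roth [6] instead turn it into a list of candidate terms, which negative counterexamples then prune. More recently, Mansouri *et al.* [7] studied a different model in which an oracle responds to a queried instance with a companion example chosen by a known rule. Our contribution is the observation that, in Mathias's model, one equivalence query yields a suitable list of candidates for an arbitrary DNF formula.

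Dispensing with the two phases also avoids a real subtlety. As printed, the learner of [8, Fig. 3] can leave its first phase too early. Let the target be even parity on four variables, let the adversary add nothing, and let the teacher's first two answers be $0000$ and $1111$. The hypothesis becomes identically true, and the first phase ends after only three of the eight positive instances have been seen. Deletions alone cannot then produce the target. This can be repaired by returning to the first phase whenever the second meets a positive counterexample. The issue does not arise for our learner.

## 3. PRELIMINARIES

An *instance* is an assignment $v\in\{0,1\}^n$ to the variables $y_1,\dots,y_n$. A *term* is a set of literals, read as their conjunction. A *DNF formula* is a set of terms, read as their disjunction. The empty term is true and the empty formula is false.

The *target* is a DNF formula $f$ with $m$ terms, called the *target terms*. An instance $v$ is *positive* if $f(v)=1$ and *negative* otherwise. It is a *counterexample* to a hypothesis $g$ if $g(v)\ne f(v)$. An *equivalence query* with $g$ is answered by a labeled counterexample, or by "yes" if there is none.

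Let $\mathrm{term}(v,w)$ be the set of literals satisfied by both $v$ and $w$. For example, $\mathrm{term}(1101,1110)=y_1y_2$. Note that $v$ satisfies $\mathrm{term}(v,w)$, and that $v$ is the only instance satisfying $\mathrm{term}(v,v)$.

## 4. THE TEACHING MODEL

We use the model of [8, Section 4.1]. An omniscient adversary chooses $f$ and gives it to the teacher, whose computation is unbounded. The learner knows only $n$. Each query is handled as follows.

1. The learner gives its query to the adversary.
2. The adversary gives the teacher a set of queries that includes the learner's.
3. The teacher answers all of them truthfully.
4. The learner receives a finite *answer set*, consisting of the teacher's answers and any other correctly labeled answers that the adversary adds.

When the learner asks an equivalence query with $g$, we write $\mathrm{EQ}(g)$ for the set of those answers received that are counterexamples to $g$. The learner finds them by evaluating $g$ and ignores the rest. The adversary can neither falsify a label nor withhold an answer. Hence $\mathrm{EQ}(g)$ is empty if $g$ is equivalent to $f$, and otherwise it contains the teacher's counterexample.

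As in [8], $|R_f^A|$ is the total number of answers received in a session, and $\|R_f^A\|$ is their total length in bits. We let $r$ be the largest cardinality of a single answer set, so that $r\le |R_f^A|\le\|R_f^A\|$.

## 5. TEACHING DNF FORMULAS

### 5.1. *The Teacher/Learner Pair*

Call a counterexample $w$ to a hypothesis $g$ *good* if $\mathrm{term}(v,w)$ is a target term for some $v$ with $g(v)=1$. The teacher has one rule:

> *Answer an equivalence query with a good counterexample whenever there is one.*

In every other case, including queries of other types added by the adversary, any truthful answer will do. To be deterministic, the teacher gives the lexicographically first permitted answer.

The learner is shown in Fig. 1.

```
1.  h ← ∅
2.  While V ← EQ(h) is nonempty
3.      Let v be the first member of V
4.      If v is negative, remove from h every term satisfied by v
5.      Else add term(v,w) to h for each w ∈ {v} ∪ EQ(term(v,v))
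6.  Return h
```

FIG. 1. The learner. Any other choice of $v\in V$ in line 3 works equally well.

### 5.2. *Analysis*

We prove Mathias's theorem with explicit bounds.

THEOREM 1. *For every $m$-term DNF formula $f$ and every adversary, the deterministic pair above exactly identifies $f$. The learner asks only equivalence queries, and all of its hypotheses are DNF formulas. It asks at most $m(r+2)+1$ queries and runs in time $O(nm^2r^3+\|R_f^A\|)$. In particular, the number of queries is polynomial in $m$ and $|R_f^A|$, and the time is polynomial in $n$, $m$, and $\|R_f^A\|$.*

The first lemma says that the opposite corner is delivered.

LEMMA 1. *If $v$ is positive, then $\mathrm{term}(v,w)$ is a target term for some $w\in\{v\}\cup\mathrm{EQ}(\mathrm{term}(v,v))$.*

*Proof.* Let $t$ be a target term satisfied by $v$. Obtain $u$ from $v$ by flipping every variable that does not occur in $t$. Then $u$ is positive and $\mathrm{term}(v,u)=t$. If $u=v$, take $w=v$. Otherwise $u$ is a good counterexample to $\mathrm{term}(v,v)$, so the teacher's answer $w$ is good. Since $\mathrm{term}(v,v)$ accepts only $v$, this means that $\mathrm{term}(v,w)$ is a target term. ∎

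Call an iteration of the loop *positive* or *negative* according to the label of $v$.

LEMMA 2. *There are at most $m$ positive iterations and at most $mr$ negative iterations.*

*Proof.* A negative instance satisfies no target term, so no target term is ever removed from $h$. By Lemma 1, each positive iteration adds a target term satisfied by $v$. This term is new, because $h(v)=0$ beforehand. Hence there are at most $m$ positive iterations.

Each of these adds at most $r$ other terms. In a negative iteration $h(v)=1$, so at least one of these additions is undone. Hence there are at most $mr$ negative iterations. ∎

*Proof of Theorem 1.* The count in Lemma 2 involves only the answer sets of line 5. These are finite and there are at most $m$ of them, so the loop ends. At that point $\mathrm{EQ}(h)=\varnothing$, so $h$ is equivalent to $f$. Every query is an equivalence query with either the DNF formula $h$ or a single term.

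A positive iteration asks two queries, a negative iteration asks one, and one more ends the loop. The total is at most $2m+mr+1$.

Finally, $h$ never has more than $m(r+1)$ terms. Writing a hypothesis, evaluating it on at most $r$ instances, and updating $h$ therefore take time $O(nmr^2)$ per query. Reading the answers takes time $O(\|R_f^A\|)$ in all. ∎

Since $\|R_f^A\|$ is at most the number of queries times the length of the longest answer set, the time is also polynomial in $n$, $m$, and that length. Thus the pair meets the definition of *semi-poly ${}_TI_L$-teachability* in [8]. As there, no time bound is claimed for the teacher, which may be asked whether $f$ is a tautology.

Alongside his theorem, Mathias argues that his pair meets an informal standard of non-collusion [8, Statement 1]. Examples must be used only as labeled settings of the variables, and queries only as requests for answers of the appropriate type. Our pair meets this standard for the same reasons as his. The learner does just what his does with examples: it forms the term spanned by two positive ones, and it deletes the terms that cover a negative one. The teacher keeps no history and applies one rule to all equivalence queries, whoever posed them. Its answer depends only on $f$ and on the function that the hypothesis computes. Agreeing beforehand on what makes a counterexample good is the kind of cooperation expressly allowed in [8, Section 1].

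Nor can the teacher force a particular representation on the learner. If $f$ and $f'$ are equivalent formulas, the adversary can deliver at each stage both the teacher's answer for $f$ and its answer for $f'$. The learner then sees the same session under either target.

## 6. CONCLUDING REMARKS

DNF formulas can be taught one term at a time, much as monotone DNF formulas are learned. A single helpfully answered equivalence query takes the place of the membership queries used in the monotone case.

The argument uses the fact that every point of a Boolean subcube is a corner. This fails for boxes over larger grids, so our proof does not directly give Mathias's separate extension to unions of boxes [8, Corollary 4]. It would also be interesting to know how far the dependence of the number of queries on $r$ can be reduced.
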